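# How Much Can a Robust Prediction Gain over the Causal One?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many interventions transform the covariates without removing hidden confounding. We ask by how much a probabilistic prediction can then beat the do-interventional distribution in every environment at once. For any class of interventions closed under composition, the supremum of this margin in logarithmic score, over all confounding mechanisms, is $\log N$, where $N$ is a positive integer or infinity. It counts the labels that can be read from the covariates whichever intervention has occurred. For a group acting on itself, $N=1$ if the group is amenable and $N=\infty$ otherwise. For linear interventions we determine $N$ exactly. It is one for vector covariates and infinite for replicated vectors, and every integer occurs in models where no feature of the covariates is left unchanged. In a Gaussian heteroscedastic linear model, we construct a prediction with exactly invariant risk below the causal risk, although the causal mean cannot be uniformly improved.

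## 1 Introduction

We consider predicting the distribution of a real response $Y$ from covariates $X$ that share hidden causes with it and are subject to unknown interventions. The do-interventional distribution $\pi^*$, which we call the causal prediction, ignores whatever $X$ reveals about the hidden causes. This is right if an intervention can erase that information. An invertible transformation of $X$, however, only changes how the information is encoded.

Henzi et al. (2025) showed that in location-scale models the risk of $\pi^*$ cannot in general be invariant under all do-interventions. They recover invariance for restricted classes, such as multiplication of the covariates by invertible matrices, and propose to select the invariant prediction of smallest risk. They remark that other predictions might then have a smaller invariant risk than $\pi^*$, and they examine this within a parametric Gaussian family. We ask how large the advantage can be, and which property of the interventions determines it.

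Existing results give sufficient conditions or treat particular classes. The causal function is minimax under squared error if some intervention removes the confounding, and among linear predictors if the interventions are unbounded (Christiansen et al., 2022, Propositions 3.1 and 3.2). When shifts leave some directions untouched, these directions can be used to do better (Gnecco et al., 2023), an idea carried to distributional prediction by Holovchak et al. (2026). Kühne et al. (2026) give conditions under which prediction from an invariant subset of covariates is optimal among all predictors.

The closest mathematical precedents lie elsewhere. The Hunt–Stein theorem links minimaxity to amenability (Bondar and Milnes, 1981), and its failure for the general linear group, with the triangular group as substitute, appears in James and Stein (1961). The capacity of high powers of a single finite-dimensional channel tends to the logarithm of an integer (Fawzi et al., 2024; Singh and Datta, 2024). Our channels act on infinite spaces, need not commute, and are chosen by an adversary. To handle them we use the minimal projections of Hamana (1979), in the convex semigroup form of Marrakchi (2021).

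Our main result, Theorem 1, gives the largest possible advantage for every class of interventions closed under composition. In particular, it gives a necessary and sufficient condition for $\pi^*$ to be unbeatable by a uniform margin, whatever the confounding. We are not aware of an earlier result of this form. We then evaluate the advantage for groups and for linear interventions. It can be positive, and even unbounded, when the interventions can move any covariate value to any other. All proofs are in Appendix A.

## 2 Background and setup

### 2.1 Model and interventions

The covariates take values in a standard Borel space $\mathcal X$ with a nonzero $\sigma$-finite measure $\lambda$, such as Lebesgue or counting measure. The observational model is

$$X=W,\qquad Y\leftarrow\mu^*(X)+\sigma^*(X)\,\varepsilon ,$$

where $\sigma^*>0$ and $\varepsilon$ has a fixed distribution $Q$ with Lebesgue density $q$. The causal prediction $\pi^*_x$ is the law of $\mu^*(x)+\sigma^*(x)\varepsilon$.

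**Definition 1 (Confounding).** A confounding is a joint law $J$ of $(W,\varepsilon)$ such that $\varepsilon\sim Q$, $W$ has a $\lambda$-density, and the mutual information $I(W;\varepsilon)$ is finite.

An intervention replaces $W$ by $g(W)$, where $g$ is deterministic, or random and independent of $(W,\varepsilon)$. We describe it by a Markov kernel $T$ on $\mathcal X$, so that

$$X^T\mid(W,\varepsilon)\sim T(W,\cdot),\qquad Y^T\leftarrow\mu^*(X^T)+\sigma^*(X^T)\,\varepsilon .$$

We assume that $X^T$ has a $\lambda$-density whenever $W$ has one. For a nonempty class $\mathcal T$ of interventions, $\operatorname{co}\mathcal T$ denotes its finite mixtures. The class is *closed under composition* if applying two of its members in succession gives another member.

### 2.2 Gain over the causal prediction

A prediction $\pi$ is a measurable family of Lebesgue densities $\pi_x$. Put

$$r(x,e)=\sigma^*(x)\,\pi_x\{\mu^*(x)+\sigma^*(x)e\}/q(e).$$

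Then $\int r(x,e)\,Q(de)\le1$, and every $r\ge0$ with integral one comes from a prediction. The *gain* of $\pi$ is the expected logarithmic score of $\pi^*$ minus that of $\pi$,

$$\Delta(\pi,T)=\mathbb E\log r(X^T,\varepsilon).$$

It is well defined and satisfies

$$-\infty\le\Delta(\pi,T)\le I(X^T;\varepsilon)\le I(W;\varepsilon). \tag{1}$$

Indeed, if $\varrho$ is the density of $(X^T,\varepsilon)$ with respect to the product of its marginals, then $\log\varrho$ is integrable and $\mathbb E(r/\varrho)\le1$. The *guaranteed gain* is

$$V(J,\mathcal T)=\sup_\pi\inf_{T\in\mathcal T}\Delta(\pi,T)\ \ge 0 .$$

A prediction is called invariant if its risk is constant over $\mathcal T$, and robust if it minimizes the worst-case risk. When $Q$ has finite entropy, $\pi^*$ is invariant if $\sigma^*$ is constant. It is also invariant if $\log\sigma^*$ is linear, $W$ is centred and the interventions are linear (Henzi et al., 2025, Section 3.2). Whenever $\pi^*$ is invariant, it is robust exactly when $V=0$, and another prediction is invariant exactly when its gain is constant.

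The following formula is a version of the maximum entropy duality of Grünwald and Dawid (2004). It needs no compactness of $\mathcal T$.

**Proposition 1.** *For every $J$ and $\mathcal T$, we have $V(J,\mathcal T)=\inf_{T\in\operatorname{co}\mathcal T}I(X^T;\varepsilon)$.*

### 2.3 An illustrative example

Two variables are each measured twice, giving a $2\times2$ matrix $W$ with one row per variable. An intervention mixes the variables, so that $X=\Gamma W$ with $\Gamma$ invertible. Any invertible matrix can be moved to any other, so the only functions of $X$ unaffected by all interventions are almost everywhere constant.

Let $\varepsilon\sim\mathcal N(0,1)$. Given $\varepsilon$, let the rows of $W$ be independent and centred Gaussian, with unit variances and correlation $\rho\operatorname{sign}(\varepsilon)$, where $0<\rho<1$. The first row of $\Gamma W$ has the same conditional law up to scale. Hence $S(X)=\operatorname{sign}(X_{11}X_{12})$ differs from $\operatorname{sign}(\varepsilon)$ with a probability $\alpha<1/2$ that does not depend on $\Gamma$. Take $r=2(1-\alpha)$ when the signs agree and $r=2\alpha$ otherwise. The gain is

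$$\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)$$

in every environment, and it tends to $\log 2$ as $\rho\to1$. Even the Gaussian prediction with scale $\sigma^*$ and misspecified location $\mu^*+a\sigma^*S$, where $a=\mathbb E\{\varepsilon S(W)\}>0$, has constant gain $a^2/2$. We shall see that with one measurement per variable no such example exists.

## 3 Confounding that survives interventions

### 3.1 The largest gain

**Definition 2 (Surviving labels).** We say that $m$ labels survive $\mathcal T$ if, for every $\eta>0$, there are probability measures $\nu_1,\dots,\nu_m\ll\lambda$ and a measurable partition $A_1,\dots,A_m$ of $\mathcal X$ such that

$$\int T(w,A_i)\,\nu_i(dw)\ge1-\eta,\qquad T\in\mathcal T,\quad i=1,\dots,m .$$

Let $N(\mathcal T)\in\{1,2,\dots,\infty\}$ be the supremum of such $m$.

The measures and the partition may depend on $\eta$, but not on the intervention.

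**Theorem 1.** *If $\mathcal T$ is closed under composition, then*

$$\sup_J V(J,\mathcal T)=\log N(\mathcal T).$$

Thus $V=0$ for every confounding if and only if two labels do not survive. There is also a gap. If some confounding permits a positive guaranteed gain, however small, then another permits almost a full bit.

The substance of the theorem is the upper bound: noisy information about $\varepsilon$ is never worth more than the labels that can be recovered almost without error. Closure under composition is essential. If $\mathcal T$ consists of a single noisy binary channel, the supremum is its Shannon capacity, which can be any number in $[0,\log2]$.

The same integer governs other losses. At best, the surviving confounding is worth as much as a quantization of $\varepsilon$ into $N$ levels.

**Proposition 2.** *Let $\mathcal T$ be closed under composition with $N=N(\mathcal T)<\infty$. Let $L(a,e)$ be a bounded measurable loss on any measurable action space. Then*

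$$\inf_J\ \inf_{a(\cdot)}\ \sup_{T\in\mathcal T}\mathbb E\,L\{a(X^T),\varepsilon\}=\inf_{a_1,\dots,a_N}\mathbb E\min_{i\le N}L(a_i,\varepsilon).$$

In additive noise models this covers all bounded translation-invariant scoring rules.

### 3.2 Groups of interventions

Let a locally compact second countable group $G$ act measurably on $\mathcal X$, preserving null sets, and take the interventions $X=gW$. We assume that the law of $gW$ is continuous in $g$ in total variation whenever $W$ has a density. This holds for linear actions with Lebesgue measure, and for $G$ acting on itself with Haar measure.

The group is *amenable* if $L^\infty(G)$ has a translation-invariant mean. Equivalently, every continuous affine action of $G$ on a nonempty compact convex subset of a locally convex space has a fixed point. Solvable groups are amenable, whereas $GL_p(\mathbb R)$ is not for $p\ge2$ (Greenleaf, 1969).

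Let $n(G)$ be the dimension of the space of $G$-invariant elements of $L^\infty(\lambda)$. Let $\phi_G$ be a real statistic with $\phi_G(gx)=\phi_G(x)$, of which all these elements are functions. It exists because $L^1(\lambda)$ is separable and almost invariant functions have invariant versions (Lehmann and Romano, 2005, Theorem 6.5.1). Write $\pi^G_x$ for the law of $\mu^*(x)+\sigma^*(x)\varepsilon$ given $\phi_G(W)=\phi_G(x)$.

**Theorem 2.**

1. *If $G$ is amenable, then $N(G)=n(G)$ and $V(J,G)=I\{\phi_G(W);\varepsilon\}$. The prediction $\pi^G$ has this gain in every environment.*
2. *Let $G$ act on itself by left multiplication. If $G$ is amenable, then $N(G)=1$. Otherwise $N(G)=\infty$, and suitable confoundings admit predictions with arbitrarily large gain that is exactly constant over $G$.*

Part 1 is the Hunt–Stein theorem for this problem. For amenable groups, such as shifts along a subspace, the best strategy is to condition on the features that the interventions leave unchanged. Part 2 shows that this principle fails for every nonamenable group.

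## 4 Linear interventions

### 4.1 Reduction to triangular matrices

Let $G=GL_p(\mathbb R)$ act on $\mathcal X$ as in Section 3.2, and let $B$ be its subgroup of lower triangular matrices. Call a confounding *spherical* if $(oW,\varepsilon)$ has the law of $(W,\varepsilon)$ for every orthogonal matrix $o$.

**Theorem 3.**

1. *For every confounding,*
$$V(J,G)=\inf_O I\{\phi_B(OW);\varepsilon\},$$
*where $O$ ranges over random orthogonal matrices independent of $(W,\varepsilon)$.*
2. *If $J$ is spherical, then $\pi^B$ has gain exactly $V(J,G)$ in every environment.*
3. *We have $N(G)=n(B)$, and the supremum in Theorem 1 is approached by spherical confoundings.*

Arbitrary linear mixing therefore destroys no more labels than mixing that respects one fixed ordering of the variables. Moreover, requiring an exactly constant gain does not lower the supremum $\log N$.

*Example 1 (Vectors).* Let $\mathcal X=\mathbb R^p$ and $X=\Gamma W$. The group $B$ is transitive on $\{x_1\ne0\}$, so $N=1$. Whenever $\pi^*$ is invariant, it is robust among all predictions, for every noise law and every confounding.

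*Example 2 (Replicates).* Let $\mathcal X=\mathbb R^{p\times k}$ with $2\le k\le p$, and $X=\Gamma W$. The group $G$ is transitive on matrices of full rank, so $n(G)=1$. But $x_{12}/x_{11}$ is $B$-invariant, so $N=\infty$.

*Example 3 (Every integer occurs).* Let $\mathcal X$ consist of the nonsingular symmetric $p\times p$ matrices with $s$ negative eigenvalues, and let $X=\Gamma W\Gamma^\top$. Differences of covariance matrices transform in this way. By Sylvester's law of inertia, $G$ is transitive. Almost every $x$ equals $b\operatorname{diag}(\pm1,\dots,\pm1)b^\top$ for some $b\in B$. The sign pattern is determined by the signs of the leading principal minors, which are $B$-invariant. Each pattern with $s$ minus signs gives one open orbit, so

$$N=\binom ps .$$

Taking $s=1$ yields every positive integer.

### 4.2 The Gaussian heteroscedastic linear model

The confoundings used so far were designed to carry labels. A positive gain also arises under ordinary Gaussian confounding. We take the model of Henzi et al. (2025, Example 1), with $\mu^*$ and $\log\sigma^*$ linear, and arrange the covariates in a square matrix. The causal prediction is invariant in this model.

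**Theorem 4.** *Let $p\ge2$, and let $(W,\varepsilon)$ be jointly Gaussian, where $\varepsilon\sim\mathcal N(0,1)$ and $W\in\mathbb R^{p\times p}$ has independent standard normal entries. Suppose that $C=\mathbb E(\varepsilon W)$ is invertible, with Frobenius norm below one. Consider the interventions $X=\Gamma W$ with $\Gamma\in GL_p(\mathbb R)$.*

1. *If $C$ is a multiple of an orthogonal matrix, then $\pi^*$ is robust.*
2. *Otherwise there is an invariant prediction with strictly smaller risk than $\pi^*$. It can be chosen symmetric about $\mu^*(x)$.*
3. *In either case, no point prediction has smaller mean squared error than $\mu^*$ in every environment.*

Part 2 applies to almost every $C$, however weak the confounding. The invariant probabilistic prediction method of Henzi et al. minimizes average risk plus a penalty on differences between risks. Its population objective is strictly smaller at the prediction of part 2 than at $\pi^*$, for every penalty and every choice of training environments from this class.

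## 5 Discussion

For interventions closed under composition, the largest uniform advantage over the causal prediction is determined by one number $N$, which depends on the interventions alone. When $N>1$, minimizing an invariant risk can improve prediction while moving away from the causal distribution. Theorem 4 shows that this can happen even where the causal mean cannot be uniformly improved.

The results concern population risks and uniform margins. They do not assert uniqueness of the robust prediction, and for a fixed confounding the gain need not be the logarithm of an integer. Classes of bounded strength are usually not closed under composition. Proposition 1 still applies to them, and the class they generate gives a lower bound through Theorem 1. We have not treated estimation from finitely many observations.

## References

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57, 103–128.

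Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N. and Peters, J. (2022). A causal framework for distribution generalization. *IEEE Trans. Pattern Anal. Mach. Intell.* 44, 6614–6630.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Fawzi, O., Rahaman, M. and Taheri, M. (2024). Capacities of quantum Markovian noise for large times. arXiv:2408.00116.

Furstenberg, H. (1963). A Poisson formula for semi-simple Lie groups. *Ann. of Math.* 77, 335–386.

Gnecco, N., Peters, J., Engelke, S. and Pfister, N. (2023). Boosted control functions. arXiv:2310.05805.

Greenleaf, F. P. (1969). *Invariant Means on Topological Groups and Their Applications*. Van Nostrand.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32, 1367–1433.

Hamana, M. (1979). Injective envelopes of operator systems. *Publ. Res. Inst. Math. Sci.* 15, 773–785.

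Henzi, A., Shen, X., Law, M. and Bühlmann, P. (2025). Invariant probabilistic prediction. *Biometrika* 112. arXiv:2309.10083.

Holovchak, A., Saengkyongam, S., Meinshausen, N., Shen, X. and Gnecco, N. (2026). Invariant distributional prediction: a generative approach under exogenous shifts. arXiv:2612.22164.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Kakutani, S. (1941). Concrete representation of abstract (M)-spaces. *Ann. of Math.* 42, 994–1024.

Kühne, L., Schur, F. and Peters, J. (2026). Prediction-intervention games and invariant sets. arXiv:2605.16828.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Marrakchi, A. (2021). On the weak relative Dixmier property. *Proc. London Math. Soc.* 122.

Singh, S. and Datta, N. (2024). Information transmission under Markovian noise. arXiv:2409.17743.

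## A Proofs

We write $L^\infty$ for the real space $L^\infty(\lambda)$, identify $L^1$ with the finite signed measures $\nu\ll\lambda$, and put $\nu(f)=\int f\,d\nu$. An intervention acts on $L^\infty$ by $Tf(w)=\int f(x)\,T(w,dx)$. This operator is positive and fixes constants. It is weak\* continuous, being the adjoint of $\nu\mapsto\nu T$.

### A.1 Proof of Proposition 1

Let $v$ denote the infimum in the statement. The gain is affine in $T$, so its infima over $\mathcal T$ and $\operatorname{co}\mathcal T$ agree. Hence $V\le v$ by (1).

Fix $\eta\in(0,1)$. Mutual information is the supremum of its values on finite partitions, so there is a finite-valued function $D=D(\varepsilon)$ with $I(W;\varepsilon\mid D)\le\eta$. The chain rule and data processing give

$$I(X^T;D)\ge I(X^T;\varepsilon)-\eta\qquad\text{for all }T .$$

Let $p_j=\mathbb P(D=j)$, which we may assume positive, and let $\rho_j$ be the law of $W$ given $D=j$. For a tuple $\ell=(\ell_j)$ in $L^\infty$, put

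$$F(\ell,T)=\sum_jp_j\,\rho_j(T\ell_j)=\mathbb E\,\ell_D(X^T).$$

Let $\mathcal L$ be the set of tuples with $\ell_j\ge\log\eta$ and $\sum_jp_je^{\ell_j}\le1$ almost everywhere. These are the measurable maps into a fixed compact convex subset of Euclidean space, so $\mathcal L$ is convex and weak\* compact. For $T\in\operatorname{co}\mathcal T$, the choice

$$e^{\ell_j(x)}=\eta+(1-\eta)\,\mathbb P(D=j\mid X^T=x)/p_j$$

belongs to $\mathcal L$ and gives $F(\ell,T)\ge I(X^T;D)+\log(1-\eta)$.

The minimax identity holds for a biaffine function on a product of convex sets if one factor is compact and the function is continuous on that factor (Fan, 1953). Hence there is a single $\ell\in\mathcal L$ with

$$F(\ell,T)\ge v-\eta+\log(1-\eta),\qquad T\in\operatorname{co}\mathcal T. \tag{2}$$

Normalizing $r(x,e)=\exp\{\ell_{D(e)}(x)\}$ to have $Q$-integral one can only increase it. The resulting prediction has gain at least $F(\ell,T)$. Letting $\eta\to0$ gives $V\ge v$. ∎

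### A.2 Proof of Theorem 1

Let $\mathcal K$ be the closure of $\operatorname{co}\mathcal T$ among operators on $L^\infty$, in the topology of pointwise weak\* convergence. By the theorems of Banach–Alaoglu and Tychonoff, it is a compact convex set of positive operators fixing constants.

The map $\Psi\mapsto T\Psi$ is continuous for $T\in\operatorname{co}\mathcal T$, so $T\mathcal K\subseteq\mathcal K$. The map $\Phi\mapsto\Phi\Psi$ is continuous for every $\Psi$, so $\mathcal K\mathcal K\subseteq\mathcal K$. The following lemma is the minimal projection argument cited in the introduction.

**Lemma 1.** *There is $\Pi\in\mathcal K$ such that*

$$\Pi^2=\Pi,\qquad \Pi\Phi\Pi=\Pi\quad\text{for all }\Phi\in\mathcal K. \tag{3}$$

*Proof.* By compactness and Zorn's lemma, there is a minimal nonempty closed convex set $\mathcal I\subseteq\mathcal K$ with $\mathcal K\mathcal I\subseteq\mathcal I$. Fix $\Psi\in\mathcal I$. The continuous affine map $\Phi\mapsto\Phi\Psi$ sends $\mathcal I$ into itself, so it has a fixed point by the Markov–Kakutani theorem. Its fixed points form a closed convex set that is stable under left multiplication by $\mathcal K$. By minimality, $\Phi\Psi=\Phi$ for all $\Phi,\Psi\in\mathcal I$. Any $\Pi\in\mathcal I$ now satisfies (3), because $\Phi\Pi\in\mathcal I$ for $\Phi\in\mathcal K$. ∎

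Take any $\Pi\in\mathcal K$ satisfying (3). Let $\mathcal M$ be its range and $n=\dim\mathcal M\le\infty$. We prove

$$\log n\le\log N(\mathcal T)\le\sup_JV(J,\mathcal T)\le\log n. \tag{4}$$

*Step 1: the structure of $\mathcal M$.* The space $\mathcal M$ is norm closed and contains the constants. Any $f,h\in\mathcal M$ have the least upper bound $\Pi\max(f,h)$ in $\mathcal M$. Thus $\mathcal M$ is a vector lattice, complete in the norm $\inf\{c:-c\le f\le c\}$.

By Kakutani (1941), such a space is isometrically order isomorphic to the continuous functions on a compact Hausdorff space, with constants preserved. That space has $n$ points. By Urysohn's lemma, for each finite $m\le n$ there are $f_1,\dots,f_m\in\mathcal M$ with

$$f_i\ge0,\qquad\sum_if_i=1,\qquad\|f_i\|_\infty=1.$$

If $n<\infty$, we take $m=n$, so that the $f_i$ correspond to the indicators of the points. Then

$$\Pi f=\sum_{i=1}^n\omega_i(f)f_i, \tag{5}$$

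where the $\omega_i$ are positive linear functionals with $\omega_i(1)=1$.

*Step 2: $n\le N$.* For $\Phi\in\mathcal K$, (3) gives $\Pi\Phi f_i=f_i$. Hence $\Phi f_i\le1-\eta$ is impossible for $\eta>0$, since it would imply $f_i\le1-\eta$. The weak\* compact convex set $\mathcal Kf_i$ is therefore disjoint from the weak\* closed convex set $\{h:h\le1-\eta\}$. Strict separation gives $\nu_i\in L^1$ with

$$\inf_{\Phi\in\mathcal K}\nu_i(\Phi f_i)>\sup_{h\le1-\eta}\nu_i(h).$$

This forces $\nu_i\ge0$ and $\nu_i\ne0$, so we may normalize $\nu_i$ to a probability measure. Then $(\nu_iT)(f_i)>1-\eta$ for all $T\in\mathcal T$. The sets $\{f_i>1/2\}$ are disjoint, and Markov's inequality gives $(\nu_iT)\{f_i>1/2\}\ge1-2\eta$. Enlarging these sets to a partition shows that $m$ labels survive.

*Step 3: $\log N\le\sup V$.* Suppose that $m$ labels survive, and take $\nu_i,A_i$ as in Definition 2 with $\eta<1$. Since $Q$ has no atoms, some function $D(\varepsilon)$ is uniform on $\{1,\dots,m\}$. Given $\varepsilon$, draw $W$ from $\nu_D$. This is a confounding, since $I(W;\varepsilon)\le\log m$. The function

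$$r(x,e)=\eta+(1-\eta)\,m\,1\{x\in A_{D(e)}\} \tag{6}$$

has $Q$-integral one. Under every $T\in\mathcal T$ its gain is at least

$$c_{m,\eta}=(1-\eta)\log\{(1-\eta)m\}+\eta\log\eta ,$$

which tends to $\log m$ as $\eta\to0$.

*Step 4: $\sup V\le\log n$.* Assume $n<\infty$. Fix $J$ and take $\ell$ from (2), where $v=V(J,\mathcal T)$. The map $\Phi\mapsto F(\ell,\Phi)$ is continuous on $\mathcal K$, so (2) also holds with $\Pi$ in place of $T$. The numbers $p_j\rho_j(f_i)$ are nonnegative and sum to one, and $\rho_j(f_i)\le1$. By (5) and Jensen's inequality, first for these weights and then for $\omega_i$,

$$\begin{aligned}
F(\ell,\Pi)&=\sum_{i,j}p_j\rho_j(f_i)\,\omega_i(\ell_j)\le\log\sum_{i,j}p_j\rho_j(f_i)\,e^{\omega_i(\ell_j)}\\
&\le\log\sum_{i=1}^n\omega_i\Big(\sum_jp_je^{\ell_j}\Big)\le\log n .
\end{aligned}$$

Letting $\eta\to0$ completes (4). We have also shown that every $\Pi\in\mathcal K$ satisfying (3) has rank $N(\mathcal T)$. ∎

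### A.3 Proof of Proposition 2

Given $a_1,\dots,a_N$, let $D(\varepsilon)$ be the first index minimizing $L(a_i,\varepsilon)$. Draw $W$ from $\nu_D$ and use the action $a_i$ on $A_i$. Every risk is then at most $\mathbb E\min_iL(a_i,\varepsilon)+2\eta\|L\|_\infty$. This proves one inequality.

Conversely, fix $J$ and a rule $a(\cdot)$, and take $D$ as in Section A.1. Redraw $\varepsilon$ from its law given $D$, conditionally independently of $W$. The relative entropy of the original joint law from the new one is $I(W;\varepsilon\mid D)\le\eta$. By Pinsker's inequality, every risk changes by at most $\|L\|_\infty\sqrt{2\eta}$.

The new risks are $F(\ell,T)$, with $\ell_j(x)=\mathbb E[L\{a(x),\varepsilon\}\mid D=j]$. Their supremum over $\mathcal T$ is at least

$$F(\ell,\Pi)=\sum_i\omega_i\Big(\sum_jp_j\rho_j(f_i)\ell_j\Big)\ge\sum_i\inf_a\mathbb E\{\rho_D(f_i)L(a,\varepsilon)\}.$$

Since $\sum_i\rho_D(f_i)=1$, the last expression is at least $\inf_{a_1,\dots,a_N}\mathbb E\min_iL(a_i,\varepsilon)$. Let $\eta\to0$. ∎

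### A.4 Proof of Theorem 2

*Part 1.* Write $T_gf(x)=f(gx)$. The action $\Phi\mapsto T_{g^{-1}}\Phi$ on $\mathcal K$ is affine. It is jointly continuous because $g\mapsto\nu T_g$ is norm continuous for $\nu\in L^1$. Amenability gives a fixed point $\Pi$, whose range consists of invariant functions. Every element of $\mathcal K$ fixes the invariant functions. Hence $\Pi$ is a projection onto them and satisfies (3), so $N(G)=n(G)$.

The prediction $\pi^G$ has constant gain $I\{\phi_G(W);\varepsilon\}$ because $\phi_G(gW)=\phi_G(W)$. For the upper bound, take $\ell$ from (2). The set $\mathcal L$ is convex, weak\* closed and preserved by each $T_g$, so $(\Pi\ell_j)\in\mathcal L$. Each $\Pi\ell_j$ is a function of $\phi_G$. The argument for (1), applied to $\phi_G(W)$, gives $F(\ell,\Pi)\le I\{\phi_G(W);\varepsilon\}$. Now let $\eta\to0$ in (2).

*Part 2.* The action is transitive, so the amenable case follows from part 1. Conversely, suppose that $N=N(G)<\infty$, and take $\Pi$ as in (5). The right translation $R_hf(x)=f(xh)$ is weak\* continuous and commutes with every $T_g$, hence with $\Pi$. It restricts to an order automorphism of $\mathcal M\cong\mathbb R^N$ that fixes constants, so it permutes $f_1,\dots,f_N$. Therefore $N^{-1}\sum_i\omega_i$ is a right-invariant mean, and $G$ is amenable.

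It remains to construct a constant gain when $N=\infty$. Take $\nu_i,A_i$ for $m$ labels and error $\eta$. Let $D(\varepsilon)$ take each value $1,\dots,m$ with probability $1/(2m)$, and each of two further values $+$ and $-$ with probability $1/4$. Given $\varepsilon$, draw $U$ from $\nu_i$ if $D=i$, and let $U$ be the identity if $D=\pm$. Put $W=W_0U$, where $W_0$ has a Haar density and is independent of $(U,\varepsilon)$. This is a confounding.

For $D(e)\in\{1,\dots,m\}$, define $r$ by (6). For every $x\in G$,

$$\delta(x):=\mathbb E\{\log r(xU,\varepsilon)\mid D\ne\pm\}\in[c_{m,\eta},\log m].$$

For $D(e)=\pm$, put $r(x,e)=1\pm s(x)$, where $s(x)\in[0,1)$ solves $\log\{1-s(x)^2\}=2\{c_{m,\eta}-\delta(x)\}$. Then $r$ has $Q$-integral one, and its gain under $g$ is

$$\tfrac12\,\mathbb E\,\delta(gW_0)+\tfrac14\,\mathbb E\log\{1-s(gW_0)^2\}=\tfrac12c_{m,\eta}.$$

This does not depend on $g$ and is unbounded in $m$. ∎

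### A.5 Proof of Theorem 3

The group $B$ is solvable, hence amenable. By Gram–Schmidt orthogonalization of the rows, every $g\in G$ factors as $g=bo$ with $b\in B$ and $o$ orthogonal. Then $\phi_B(gW)=\phi_B(oW)$.

*Part 1.* For a finite-valued random $g=bo$ independent of $(W,\varepsilon)$, data processing gives $I(gW;\varepsilon)\ge I\{\phi_B(oW);\varepsilon\}$. By Proposition 1, $V(J,G)$ is at least the stated infimum.

Conversely, let $J'$ be the law of $(OW,\varepsilon)$. The gain of a prediction under $J'$ and $b\in B$ is an average of its gains under $J$ and the interventions $bO$. By Theorem 2,

$$V(J,G)\le V(J',B)=I\{\phi_B(OW);\varepsilon\}.$$

*Part 2.* If $J$ is spherical, the law of $(\phi_B(gW),\varepsilon)$ does not depend on $g$. Thus $\pi^B$ has constant gain $I\{\phi_B(W);\varepsilon\}$, which equals $V(J,G)$ by part 1.

*Part 3.* Since $B\subset G$, we have $N(G)\le N(B)=n(B)$. The converse uses the contraction of the flag manifold familiar from Furstenberg (1963).

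For finite $m\le n(B)$, choose a partition $A_1,\dots,A_m$ into $B$-invariant sets of positive measure. Let $W_i$ have a density concentrated on $A_i$, and put $\kappa_i(g)=\mathbb P(gW_i\in A_i)$. This function is continuous, equals one at the identity, and satisfies $\kappa_i(bg)=\kappa_i(g)$ for $b\in B$.

Let $O$ be an independent Haar-distributed orthogonal matrix, and let $a_t=\operatorname{diag}(t,t^2,\dots,t^p)$ with $t>0$. Define $\nu_i$ as the law of $Oa_tW_i$. For every $g=bo$,

$$\nu_i(g^{-1}A_i)=\mathbb E\,\kappa_i(oOa_t)=\mathbb E\,\kappa_i(Oa_t).$$

The matrix $O$ can be generated by orthogonalizing the rows of a Gaussian matrix, so its leading principal minors are almost surely nonzero. Hence $O=b'u$ with $b'\in B$ and $u$ upper triangular with unit diagonal. As $a_t\in B$,

$$\kappa_i(Oa_t)=\kappa_i(a_t^{-1}ua_t),\qquad(a_t^{-1}ua_t)_{jk}=t^{k-j}u_{jk}.$$

This matrix tends to the identity as $t\to0$. By dominated convergence, $\nu_i(g^{-1}A_i)\to1$ uniformly in $g$, so $m$ labels survive. Each $\nu_i$ is orthogonally invariant, so the confounding built from them in Step 3 of Section A.2 is spherical. ∎

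### A.6 Proof of Theorem 4

*Part 1.* Multiplying $W$ on the left by a fixed orthogonal matrix does not change the family of environments. We may therefore assume that $C$ is a multiple of the identity. Then $(R^\top WR,\varepsilon)$ has the law of $(W,\varepsilon)$ for every orthogonal $R$.

Let $O$ and $R$ be Haar-distributed orthogonal matrices, independent of each other and of $(W,\varepsilon)$. Since $OWR=(OR)(R^\top WR)$, the pair $(OWR,\varepsilon)$ has the law of $(OW,\varepsilon)$. Writing $OW=bo$, we get $\phi_B(OWR)=\phi_B(oR)$, and $oR$ is independent of $\varepsilon$. Hence $I\{\phi_B(OW);\varepsilon\}=0$, and $V=0$ by Theorem 3.

*Part 2.* Let $\theta(x)$ be the first row of $x$, normalized to unit length, and put $u=\theta(\Gamma)$. Then $\theta(\Gamma W)=Z/|Z|$ with $Z=W^\top u$ standard normal. Thus $\theta(\Gamma W)$ is uniform on the sphere for every $\Gamma$. The vector $v=\mathbb E(\varepsilon Z)=C^\top u$ lies on the ellipsoid

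$$\mathcal E=\{v:v^\top(C^\top C)^{-1}v=1\}.$$

We construct a function of $(\theta,\varepsilon)$ with mean one in every environment, but with mean zero when $\theta$ and $\varepsilon$ are independent.

Let $h$ be a homogeneous harmonic polynomial of degree $m>0$. Completing the square and using the mean value property gives, for $s>0$,

$$\mathbb E\{h(Z+y)e^{-s|Z+y|^2}\}=(1+2s)^{-p/2-m}\,h(y)\,e^{-s|y|^2/(1+2s)}.$$

Also $|z|^{-m}=c_m\int_0^\infty s^{m/2-1}e^{-s|z|^2}ds$ with $c_m>0$. Tilting by $e^{t\varepsilon-t^2/2}$ shifts $Z$ by $tv$, so

$$\mathbb E\{e^{t\varepsilon-t^2/2}h(Z/|Z|)\}=c_m\,t^mh(v)\int_0^\infty\frac{s^{m/2-1}}{(1+2s)^{p/2+m}}\exp\Big(-\frac{st^2|v|^2}{1+2s}\Big)ds .$$

Expand $e^{t\varepsilon-t^2/2}=\sum_kt^kH_k(\varepsilon)/k!$ in Hermite polynomials and compare coefficients. This gives

$$\mathbb E\{H_{m+2j}(\varepsilon)\,h(Z/|Z|)\}=d_{m,j}\,|v|^{2j}h(v),\qquad j\ge0, \tag{7}$$

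where $d_{m,j}$ is $(-1)^j$ times a positive constant not depending on $v$.

Write $v^\top(C^\top C)^{-1}v=a|v|^2+\beta(v)$, with $\beta$ a harmonic quadratic form. By the assumption on $C$, we have $\beta\ne0$. The harmonic decomposition of its square is

$$\beta^2=h_4+|v|^2h_2+\tau|v|^4,$$

where $h_2$ and $h_4$ are harmonic and homogeneous of degrees two and four, and $\tau>0$ is the mean of $\beta^2$ on the unit sphere.

Let $\mathcal S$ be the span of the restrictions to $\mathcal E$ of $\beta$, $|v|^2\beta$, $|v|^2h_2$ and $h_4$. Since $a|v|^2+\beta=1$ on $\mathcal E$, we have there

$$\beta^2=\beta-a|v|^2\beta,\qquad 1=a^2|v|^4+2a|v|^2\beta+\beta^2 .$$

The first identity gives $\beta^2\in\mathcal S$, and hence $|v|^4\in\mathcal S$. The second then gives $1\in\mathcal S$. By (7), there are continuous functions $\psi_2,\psi_4$ on the sphere such that

$$\psi(\theta,e)=\psi_2(\theta)H_2(e)+\psi_4(\theta)H_4(e)$$

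satisfies $\mathbb E\,\psi\{\theta(\Gamma W),\varepsilon\}=1$ for every $\Gamma$.

Subtracting a constant from $\psi_4$ preserves this identity, because $\mathbb EH_4(\varepsilon)=0$. We may thus assume $\psi_4\le-1$, so that $\psi$ is bounded above. Moreover, $\int\psi(\theta,e)\,Q(de)=0$ and $\int\psi(\theta,e)^2\,Q(de)\le K$ for some $K$ and all $\theta$. Since $e^y\le1+y+y^2$ for $y\le1$, all sufficiently small $t>0$ satisfy

$$0\le\Lambda_t(\theta):=\log\int\exp\{t\psi(\theta,e)\}\,Q(de)\le Kt^2 .$$

Define $r(x,e)=\exp[t\psi\{\theta(x),e\}-\Lambda_t\{\theta(x)\}]$. It has $Q$-integral one and is even in $e$. Its gain is

$$t-\mathbb E\,\Lambda_t\{\theta(\Gamma W)\}\ge t-Kt^2 .$$

The gain does not depend on $\Gamma$, because $\theta(\Gamma W)$ is always uniform, and it is positive for small $t$.

*Part 3.* The pairs $(-\Gamma W,\varepsilon)$ and $(\Gamma W,-\varepsilon)$ have the same law. For a point prediction $\mu^*+f$ with finite risks, the cross terms therefore cancel when the mean squared errors under $\Gamma$ and $-\Gamma$ are added. Their sum exceeds the corresponding sum for $\mu^*$ by $2\,\mathbb E f(\Gamma W)^2\ge0$. So the prediction cannot be better in both environments. ∎
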